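\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}
\title{A Necessary and Sufficient Condition for Resilient Consensus
under Convex Trust Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yemini, Nedi\'c, Goldsmith and Gil showed that connected legitimate agents
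can reach consensus despite any number of malicious agents, provided that every
link carries i.i.d.\ trust observations whose mean is on the correct side of
$1/2$. We replace this assumption by a necessary and sufficient condition. We
consider synchronous networks with a fixed directed topology and authenticated
neighbors. Malicious agents see everything and may send different messages to
different agents. Prior knowledge is a countable list of hypotheses, each
specifying a network and a closed convex set of sequences of conditional laws
for the trust observations. For every such model we determine 1) whether
consensus within the range of the legitimate initial values is attainable with
arbitrarily high probability, and 2) whether the attack-free value is attainable
almost surely. For finite time-invariant models we also determine 3) the optimal
failure exponents. The criterion contains both the classical connectivity bound
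and the trust-based feasibility theorem. It gives sharp thresholds for fading
trust, for uncalibrated trust, and for complete networks in which only some
agents have trust sensors. The protocols relay observation histories and are not
designed for efficiency.
\end{abstract}

\section{Introduction}

This paper studies how much information about trust a multi-agent system needs
in order to reach consensus in the presence of malicious agents. Two extreme
cases are well understood. Without trust information, an undirected network of
$n$ agents tolerates $f$ malicious agents exactly when $n>3f$ and its
connectivity exceeds $2f$ \cite{psl,dolev}. At the other extreme, Yemini,
Nedi\'c, Goldsmith and Gil \cite{source} give every legitimate agent $i$ an
observation $\alpha_{ij}(t)\in[0,1]$ of every neighbor $j$ at every time $t$.
Their main result is as follows.

\begin{quote}
Suppose that the legitimate agents form a connected graph. Suppose also that the
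observations are independent and identically distributed in time, independent
across links, and have mean $1/2+d>1/2$ on legitimate links and $1/2+c<1/2$ on
malicious links. Then a linear protocol converges almost surely to a common
limit, for any number of malicious agents. A long initial observation window
brings this limit close to the attack-free (nominal) value with high probability.
\end{quote}

A stated aim of \cite{source} is to find which properties of the trust
observations are necessary for such a result. We answer this question over all
protocols, for trust models described by convex constraints. The observations
may vary in time, be correlated across links, and be steered by the adversary.

The answer rests on one kind of obstruction, which we call a \emph{split}. It
consists of two disjoint groups of legitimate agents, each with an alternative
scenario in which all agents that connect it to the remaining legitimate agents
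are malicious. We attach to each split an amount of information, defined through
relative entropy, and prove the following.

\noindent 1) \textbf{Convergence:} Consensus within the range of the legitimate
initial values is attainable with arbitrarily high probability if and only if
every split has infinite information. In that case agreement can also be reached
in finite time almost surely (Theorem~\ref{thm:main}).

\noindent 2) \textbf{Deviation from nominal consensus:} The same condition,
imposed on one further kind of obstruction, is necessary for arbitrarily small
deviation and sufficient for zero deviation almost surely
(Theorem~\ref{thm:nom}).

\noindent 3) \textbf{Convergence rate:} For finite time-invariant models, the
optimal failure exponent of each task is the smallest information per round
among its obstructions (Theorem~\ref{thm:rate}).

The criterion gives explicit thresholds in three settings. First, suppose that
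the legitimate graph is strongly connected and that the accumulated advantage of
a legitimate link over a malicious one is only guaranteed to be
$\sqrt t/(\log t)^\beta$. Then consensus is possible exactly when $\beta\le1/2$.
Second, suppose that the legitimate graph is strongly connected, that legitimate
links merely score higher than malicious ones by an unknown positive margin, and
that the number of legitimate agents lies in $[n_-,n_+]$. Then any number of
malicious agents can be tolerated exactly when $n_+<2n_-$. Third, a complete
network in which $s$ known agents have trust sensors tolerates $f\ge1$ malicious
agents exactly when $s\ge n-1$ or $n+\max\{s,f\}>4f$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem}
defines the model and the criterion. Section~\ref{sec:analysis} proves the three
theorems, and Section~\ref{sec:examples} derives the thresholds.
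Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and
conclude.

\subsection{Related Work}\label{sec:related}

The theorem of \cite{source} has been strengthened in several ways. Hadjicostis
and Dom\'inguez-Garc\'ia \cite{hd} recover the exact legitimate average when
local trust assessments are eventually correct. Day{\i} et al.\ \cite{dayi}
obtain exact convergence at a geometric rate on directed graphs. Zero deviation
under the assumptions of \cite{source} is therefore known. Ballotta and Yemini
\cite{by} replace the observation window by a confidence parameter. Ayd{\i}n et
al.\ \cite{aydin} and Akg\"un et al.\ \cite{akgun} treat intermittent and
dependent attacks by comparing the running trust sums of different neighbors.
They assume a common mean on the legitimate links, and the tail bound in
\cite[Lemma 2]{akgun} separates two neighbors once their accumulated gap is large
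compared with $\sqrt t$. All of these conditions are sufficient ones, and all
lead each agent to classify its own neighbors.

Exact conditions are known in the absence of trust observations. Tseng and Vaidya
\cite{tv} settled directed graphs, and Sakavalas, Tseng and Vaidya \cite{stv}
restated their condition as an intersection property called \emph{3-reach}.
General families of malicious sets appear in \cite{hm}, and agent-specific
families in \cite{ddfn}. Pagourtzis, Panagiotakos and Sakavalas \cite{pps}
characterize reliable message transmission under partial knowledge.

Side information has also been studied in distributed computing. Dallot et al.\
\cite{dallot} obtain resilience trade-offs from a prediction of the faulty set.
Narayanan et al.\ \cite{npsw} characterize three-party broadcast from private
correlated observations. For hypothesis testing with signatures, Mallick and
Chebolu \cite{mc} express the error exponent through the Chernoff information in
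a component determined by two candidate fault sets. Our condition for the nominal
value has a similar two-scenario structure.

\textbf{Contributions in the context of previous work:} To our knowledge,
Theorems~\ref{thm:main}--\ref{thm:rate} give the first necessary and sufficient
conditions for consensus under general stochastic trust models. The combinatorial
shape of a split comes from 3-reach, and the device of trying every candidate set
of malicious agents comes from \cite{tv}. Our tests adapt the minimax detectors of
Goldenshluger, Juditsky and Nemirovski \cite{gjn} to three hypotheses seen on
different sets of agents. The martingale treatment of adaptive laws is as in
\cite{bhlp}. The converse combines the scenario argument of Fischer, Lynch and
Merritt \cite{flm} with a change of measure in the spirit of Kakutani
\cite{kakutani}. The new ingredients are the three-way information
\eqref{eq:info} and the matching protocol and converse. The protocol needs only
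one of the two alternative scenarios in a split to be refuted, and it does not
matter which. It therefore works even when the malicious agents can never be
identified.

\section{Problem Description}\label{sec:problem}

Agents carry distinct labels from $\mathbb N$. A legitimate agent $i$ knows its
label, the labels in its finite set $\NN_i$ of in-neighbors, and its initial value
$x_i(0)\in[-\eta,\eta]$, where $\eta>0$ is known. In round $t=0,1,\dots$ it
observes $\alpha_{ij}(t)\in[0,1]$ for every $j\in\NN_i$. It then broadcasts a
message, receives the message of each $j\in\NN_i$, and computes $x_i(t+1)$. A
protocol may be randomized, and its messages are unrestricted. Malicious agents
collude, know the protocol, and see all observations and messages so far. They may
send different messages to different agents, or stay silent.

Logarithms are natural. Probability laws on a compact cube carry the weak
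topology, in which they form a compact metrizable set. The relative entropy
$\KL(Q\|P)$ is jointly convex and lower semicontinuous. It satisfies
\begin{align}
\KL(Q\|P)&=\sup_{\varphi\ \text{continuous}}
 \Big\{\int\varphi\,dQ-\log\int e^{\varphi}\,dP\Big\},\label{eq:dv}\\
-\log\int e^{\varphi}\,dP&=\min_Q\Big\{\KL(Q\|P)-\int\varphi\,dQ\Big\}
 \qquad\text{for continuous }\varphi;\label{eq:gibbs}
\end{align}
see \cite[Section 1.4]{de}. We also use the chain rule, the data processing
inequality and Pinsker's inequality.

\subsection{The Model}

\begin{definition}[Trust model]
A \emph{hypothesis} $h$ consists of
\begin{enumerate}
\item a finite nonempty set $\LL_h$ of legitimate agents;
\item a finite in-neighbor set $\NN_i^h\not\ni i$ for each $i\in\LL_h$, whose
members outside $\LL_h$ are malicious;
\item a nonempty set $\PP_h$ of sequences $P=(P_t)_{t\ge0}$ of laws for the vector
$\alpha(t)=(\alpha_{ij}(t))_{i\in\LL_h,\,j\in\NN_i^h}$, which is closed under
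termwise convex combinations and under termwise weak limits.
\end{enumerate}
A \emph{trust model} is a finite or countable set $\HH$ of hypotheses. It is
\emph{time-invariant} if each $\PP_h$ consists of all sequences with terms in some
closed convex set of laws.
\end{definition}

An execution is \emph{admissible for $h$} if its legitimate agents and their
neighbor sets are those of $h$, and the conditional laws $P_t$ of $\alpha(t)$,
given everything before round $t$, satisfy $(P_t)_{t\ge0}\in\PP_h$ almost surely.
The adversary may thus choose $P_t$ adaptively. The agents know $\HH$ but not the
true hypothesis, which we denote by $h^*$. A statement holds \emph{under $h$} if it
holds for all initial values and all executions admissible for $h$.

Let $\G_h$ be the directed graph on $\LL_h$ with an edge $j\to i$ whenever
$j\in\NN_i^h$. Let $C_h$ be the set of agents that have a path to every agent of
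$\G_h$. We assume $C_h\ne\emptyset$. Otherwise there are two disjoint groups that
hear no other legitimate agent, and consensus within the initial range fails even
if the malicious agents stay silent. The set $C_h$ is strongly connected and has
no in-neighbor in $\LL_h\setminus C_h$. If $\G_h$ is strongly connected, then
$C_h=\LL_h$.

The \emph{nominal value} is $\nu_h=\sum_{k\in C_h}v_kx_k(0)$. Here the $v_k$ are
positive, sum to one, and are given by any fixed rule that depends only on the
graph induced on $C_h$. This covers both the plain average and the Perron-weighted
average of \cite{source}. The \emph{legitimate range} is
$[\min_{i\in\LL_h}x_i(0),\max_{i\in\LL_h}x_i(0)]$.

Agreement alone is trivial, since all agents could output $0$. The next definition
therefore combines convergence and deviation. We make it weak on purpose, because
this strengthens the converses.

\begin{definition}[Resilience]\label{def:res}
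A model $\HH$ is \emph{resilient} if, for every $\delta>0$ and every finite
$\HH_1\subseteq\HH$, some protocol has the following property under each
$h\in\HH_1$. With probability at least $1-\delta$, the legitimate values converge
to a common limit within distance $\delta$ of the legitimate range. The model is
\emph{nominally resilient} if the same holds with $\nu_h$ in place of the
legitimate range.
\end{definition}

We now define the obstructions.

\begin{definition}[Overlaps and conflicts]
A nonempty set $R\subseteq\LL_h\cap\LL_{h'}$ is an \emph{overlap} of $h$ and $h'$
if
\[
\NN_i^h=\NN_i^{h'}\quad\text{and}\quad
\NN_i^h\cap\LL_h\cap\LL_{h'}\subseteq R\qquad\text{for all }i\in R.
\]
Consider $\sigma=(h_0;h_1,R_1;h_2,R_2)$, where $R_a$ is an overlap of $h_0$ and
$h_a$ for $a=1,2$. The hypotheses need not be distinct. We call $\sigma$
\begin{itemize}
\item a \emph{split} if $R_1\cap R_2=\emptyset$;
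\item an \emph{ambiguity} if $(h_1,R_1)=(h_2,R_2)$, $R_1\subseteq C_{h_0}$ and
$C_{h_1}\ne C_{h_0}$.
\end{itemize}
Splits and ambiguities are called \emph{conflicts}. We always put
$R_0=\LL_{h_0}$.
\end{definition}

Every message that enters an overlap from outside comes from an agent that is
malicious under at least one of the two hypotheses. Such messages cannot be relied
on to tell the hypotheses apart, but the trust observations made inside the overlap
may do so. For a law $P_t$, write $P_t|_R$ for the marginal law of the observations
$\alpha_R(t)$ made by the agents in $R$.

\begin{definition}[Information of a conflict]
Let $X_\sigma$ be the set of tuples $\xi=(Q,P^0,P^1,P^2)$ in which
$P^a\in\PP_{h_a}$ and $Q$ is an arbitrary sequence of laws for the observations of
$\LL_{h_0}$. For $T\in\{1,2,\dots,\infty\}$, put
\begin{equation}\label{eq:info}
K_a^T(\xi)=\sum_{0\le t<T}\KL\big(Q_t|_{R_a}\,\big\|\,P_t^a|_{R_a}\big),
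\qquad
I_\sigma(T)=\inf_{\xi\in X_\sigma}\ \max_{a\in\{0,1,2\}}K_a^T(\xi).
\end{equation}
The conflict is \emph{resolvable} if $I_\sigma(\infty)=\infty$.
\end{definition}

Thus a conflict is unresolvable when one observation process is at finite relative
entropy from $h_0$ on the whole network, from $h_1$ on $R_1$, and from $h_2$ on
$R_2$. The criterion involves only deterministic sequences of laws, although the
adversary is adaptive.

\subsection{Problem Definition}

\begin{problem}[Convergence]
Characterize the resilient trust models.
\end{problem}
\begin{problem}[Deviation]
Characterize the trust models in which the nominal value can be recovered.
\end{problem}
\begin{problem}[Convergence rate]
Find the best exponential rate at which the probability of failure by time $T$ can
decay.
\end{problem}

\section{Analysis}\label{sec:analysis}

\subsection{Convergence to a Common Value}

We proceed in three steps. We first turn the information of a conflict into
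statistical tests. We then build a protocol from these tests. Finally, we show that
an unresolvable conflict defeats every protocol. Splits and ambiguities are treated
together.

\begin{lemma}\label{lem:compact}
The infimum in \eqref{eq:info} is attained, and $I_\sigma(T)$ increases to
$I_\sigma(\infty)$ as $T\to\infty$. In a time-invariant model,
$I_\sigma(T)=T\,I_\sigma(1)$ for finite $T$.
\end{lemma}
\begin{IEEEproof}
The set $X_\sigma$ is compact, and each $K_a^T$ is lower semicontinuous and
nondecreasing in $T$. This gives attainment and monotonicity. Suppose that
$M=\sup_{T<\infty}I_\sigma(T)$ is finite. The sets
$\{\xi:\max_aK_a^T(\xi)\le M\}$ are then nonempty, compact and nested, and a common
point shows that $I_\sigma(\infty)\le M$.

In a time-invariant model, repeating a minimizer for $T=1$ gives
$I_\sigma(T)\le TI_\sigma(1)$. For the reverse inequality, average each of the four
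sequences over $t<T$ and use the joint convexity of relative entropy.
\end{IEEEproof}

\begin{lemma}[Three-way test]\label{lem:test}
Let $\sigma$ be a conflict, $T<\infty$ and $0<\lambda<I_\sigma(T)$. There are
continuous statistics $S_0,S_1,S_2$, where $S_a$ depends only on
$(\alpha_{R_a}(t))_{t<T}$, such that
\begin{enumerate}
\item for any observations of $R_0$, at least one of $S_0,S_1,S_2$ is nonnegative;
\item under $h_a$ we have $\mathbb P(S_a\ge0)\le e^{-\lambda}$, for $a=0,1,2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $K_a=K_a^T$ and fix $\lambda<\lambda'<I_\sigma(T)$.

\emph{Step 1: weights.} The set
\[
Y=\{y\in\mathbb R^3:\ y\ge(K_0,K_1,K_2)(\xi)\text{ for some }\xi\in X_\sigma\}
\]
is convex and disjoint from $(-\infty,\lambda']^3$. If $Y\ne\emptyset$, a separating
hyperplane gives a probability vector $w'$ with $w'\cdot y\ge\lambda'$ on $Y$. If
$Y=\emptyset$, take any probability vector $w'$. Put
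$w_a=(1-\epsilon)w_a'+\epsilon/3$, where $\epsilon>0$ and
$(1-\epsilon)\lambda'>\lambda$. All $w_a$ are positive and all $K_a$ are
nonnegative, so
\begin{equation}\label{eq:weights}
\min_{\xi\in X_\sigma}\sum_{a=0}^2w_aK_a(\xi)>\lambda .
\end{equation}

\emph{Step 2: minimax.} Let $\varphi=(\varphi_{a,t})_{a\in\{1,2\},\,t<T}$ range over
families of continuous functions, where $\varphi_{a,t}$ depends only on the
observations of $R_a$. Define
\[
\varphi_{0,t}=-\frac{w_1\varphi_{1,t}+w_2\varphi_{2,t}}{w_0},\qquad
U_a(P)=\sum_{t<T}\log\int e^{\varphi_{a,t}}\,dP_t\quad(a=0,1,2),
\]
and
\[
\Phi(\xi,\varphi)=w_0K_0(\xi)
+\sum_{a=1}^2w_a\Big[\sum_{t<T}\int\varphi_{a,t}\,dQ_t-U_a(P^a)\Big].
\]
By \eqref{eq:dv}, $\sup_\varphi\Phi(\xi,\varphi)=\sum_aw_aK_a(\xi)$. The function
$\Phi$ is convex and lower semicontinuous in $\xi$. In $\varphi$ it is either
identically $+\infty$, or concave and continuous for the supremum norm.

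Sion's theorem \cite{sion} allows us to exchange $\min_\xi$ and $\sup_\varphi$ for a
real function that is quasiconvex and lower semicontinuous in $\xi$ on a compact
convex set, and quasiconcave and upper semicontinuous in $\varphi$ on a convex set.
Apply it to $\arctan\Phi$. By \eqref{eq:weights}, there is a $\varphi$ with
$\min_\xi\Phi(\xi,\varphi)>\lambda$. Fix this $\varphi$, and note that
\[
\Phi=w_0\sum_{t<T}\Big[\KL(Q_t\|P_t^0)-\int\varphi_{0,t}\,dQ_t\Big]
-w_1U_1(P^1)-w_2U_2(P^2).
\]
By \eqref{eq:gibbs}, the minimum over $Q$ equals $-\sum_aw_aU_a(P^a)$. Hence the
finite numbers $u_a=\max_{P\in\PP_{h_a}}U_a(P)$ satisfy
$\bar u:=\sum_aw_au_a<-\lambda$.

\emph{Step 3: the statistics.} Put
\[
S_a=\sum_{t<T}\varphi_{a,t}(\alpha_{R_a}(t))-u_a+\bar u .
\]
Then $\sum_aw_aS_a=0$ identically, which proves the first claim. Under $h_a$, let
$P$ be the random sequence of conditional laws. By successive conditioning,
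\[
Z=\exp\Big(\sum_{t<T}\varphi_{a,t}(\alpha_{R_a}(t))-U_a(P)\Big)
\]
has mean one. Since $U_a(P)\le u_a$ almost surely, we have
$e^{S_a}\le e^{\bar u}Z$. Markov's inequality gives the second claim.
\end{IEEEproof}

\textbf{The protocol.} There are two versions. The \emph{range protocol} tests all
splits, and the \emph{nominal protocol} tests all conflicts. Both run in
non-overlapping stages $b=1,2,\dots$. Stage $b$ has a starting round $t_b$, a finite
set $\HH_b\subseteq\HH$ and a level $\lambda_b>0$, all fixed in advance. Let
$\Sigma_b$ be the finite set of tested conflicts whose hypotheses lie in $\HH_b$. We
require $\lambda_b<I_\sigma(t_b)$ for all $\sigma\in\Sigma_b$, and we fix statistics
$S_{\sigma,a}$ from Lemma~\ref{lem:test} with $T=t_b$ and $\lambda=\lambda_b$.

Observations attributed to a set $R$ \emph{refute} the pair $(h',R)$ if they give
$S_{\sigma,a}\ge0$ for some $\sigma\in\Sigma_b$ and $a\in\{1,2\}$ with
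$(h_a,R_a)=(h',R)$.

Stage $b$ has one phase for each $h\in\HH_b$, in a fixed order. Phase $h$ lasts
$|\LL_h|$ rounds. The \emph{record} of an agent $k$ consists of $x_k(0)$, its value
$y_k$ at the start of the phase, and its observations before round $t_b$. Agents
outside $\LL_h$ are idle in phase $h$. A legitimate agent $i\in\LL_h$ acts as
follows.

\begin{enumerate}
\item \emph{Collect.} The agent keeps a table with at most one record for each
member of $\LL_h$. Initially the table holds its own record, or equals the symbol
$\bot$ if $\NN_i\ne\NN_i^h$. In each round the agent broadcasts its table and merges
in the tables received from $\NN_i\cap\LL_h$. Its table becomes $\bot$ for the rest
of the phase if one of these tables is $\bot$, missing or malformed, or if two
different records for the same agent appear. A record is malformed if its values
are outside $[-\eta,\eta]$ or its observations do not have the format prescribed by
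$h$.

\item \emph{Check.} At the end of the phase, a pair $(h',R)$ is \emph{live} if
$h'\in\HH_b$, $R$ is an overlap of $h$ and $h'$, the table has records for all of
$R$, and these records do not refute $(h',R)$. The agent is \emph{ready} if its
table is not $\bot$, the pair $(h,C_h)$ is live, and the sets of any two live pairs
intersect. Let $\RR$ be the collection of live pairs $(h',R)$ with
$R\subseteq C_h$.

\item \emph{Update.} In the range protocol, a ready agent sets
\begin{equation}\label{eq:update}
x_i\leftarrow\max_{(h',R)\in\RR}\ \min_{k\in R}y_k .
\end{equation}
In the nominal protocol, a ready agent sets $x_i\leftarrow\nu_h$ if $C_{h'}=C_h$ for
all $(h',R)\in\RR$. Both rules use the values in the agent's table. In every other
case $x_i$ is unchanged.
\end{enumerate}

\begin{lemma}\label{lem:collect}
Suppose that a legitimate agent $i\in\LL_h$ ends phase $h$ with a table other than
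$\bot$. Let $A$ be the set of agents, including $i$, that have a path to $i$ in
$\G_{h^*}$ lying inside $\LL_{h^*}\cap\LL_h$. Then $A$ is an overlap of $h$ and
$h^*$, and the table holds the true records of $A$. Moreover, in phase $h^*$ no
legitimate table becomes $\bot$, and each ends with only true records, including
those of $C_{h^*}$.
\end{lemma}
\begin{IEEEproof}
Let $k\in A$, and take such a path from $k$ to $i$ with fewer than $|\LL_h|$ edges.
Every agent on the path is legitimate and takes part in the phase. Each agent after
$k$ either holds $\bot$ or merges the table of its predecessor. Had $k$ started with
$\bot$, this symbol would have reached $i$. Hence $\NN_k^{h^*}=\NN_k^h$. In the same
way, either the true record of $k$ or $\bot$ reaches $i$, so $i$ holds the true
record. An in-neighbor of $k$ in $\LL_{h^*}\cap\LL_h$ belongs to $A$ by definition.
Thus $A$ is an overlap.

In phase $h^*$, legitimate agents merge only the tables of legitimate agents, and
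none of them starts with $\bot$. Every member of $C_{h^*}$ has a path to every
legitimate agent. This gives the last claim.
\end{IEEEproof}

Call stage $b$ \emph{good} if $h^*\in\HH_b$ and the true observations give
$S_{\sigma,a}<0$ for all $\sigma\in\Sigma_b$ and $a\in\{0,1,2\}$ with $h_a=h^*$. If
$h^*\in\HH_b$, then Lemma~\ref{lem:test} and a union bound give
\begin{equation}\label{eq:bad}
\mathbb P(\text{stage $b$ is not good})\le3|\Sigma_b|e^{-\lambda_b}.
\end{equation}

\begin{proposition}\label{prop:good}
In a good stage the following hold, whatever the malicious agents send.
\begin{enumerate}
\item In the range protocol, every update by a legitimate agent lies between the
smallest and the largest legitimate value at the start of the phase. All legitimate
values are equal at the end of phase $h^*$.
\item In the nominal protocol, every update by a legitimate agent equals the true
nominal value $\nu_{h^*}$. Every legitimate agent updates in phase $h^*$.
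\end{enumerate}
\end{proposition}
\begin{IEEEproof}
\emph{An arbitrary phase.} Let a legitimate agent $i$ be ready in phase $h$, and let
$A$ be as in Lemma~\ref{lem:collect}. In a good stage, true observations refute no
pair whose hypothesis is $h^*$. Hence $(h^*,A)$ is live. The pair $(h,C_h)$ is also
live, so $R^*=A\cap C_h$ is nonempty. Since $C_h$ has no in-neighbor in
$\LL_h\setminus C_h$, the set $R^*$ is again an overlap of $h$ and $h^*$. Its records
are true, and therefore $(h^*,R^*)\in\RR$.

The value \eqref{eq:update} is thus at least $\min_{k\in R^*}y_k$. Every live set
meets $R^*$, so this value is also at most $\max_{k\in R^*}y_k$. Both bounds are true
values of legitimate agents.

If $i$ applies the nominal update, then $C_{h^*}=C_h$. This set is strongly connected
in $\G_{h^*}$, lies in $\LL_{h^*}\cap\LL_h$, and contains the overlap $R^*$. It must
therefore equal $R^*$. So $h$ and $h^*$ induce the same graph on it, and its records
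are true. The computed value is $\nu_{h^*}$.

\emph{Phase $h^*$.} All records are true, so $(h^*,C_{h^*})$ is live for every
legitimate agent. Suppose that some $\sigma\in\Sigma_b$ with $h_0=h^*$ had both pairs
$(h_1,R_1)$ and $(h_2,R_2)$ live. Then $S_{\sigma,1}<0$ and $S_{\sigma,2}<0$, which
forces $S_{\sigma,0}\ge0$. This is impossible in a good stage.

Applied to splits, this shows that every legitimate agent is ready. The collection
$\RR$ depends only on the records of $C_{h^*}$, so all legitimate agents compute the
same value in \eqref{eq:update}. In the nominal protocol the same observation applies
to ambiguities. It gives $C_{h'}=C_{h^*}$ for all $(h',R)\in\RR$, so every legitimate
agent updates.
\end{IEEEproof}

We turn to the converse. Put $J=\{0,1,2\}$ for a split and $J=\{0,1\}$ for an
ambiguity.

\begin{lemma}[Joint realization of the scenarios]\label{lem:glue}
Fix a protocol, a conflict $\sigma$ and $\xi\in X_\sigma$. There is a system of
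processes, including one \emph{central} process for each agent of $\LL_{h_0}$, and
there are laws $\bQ$ and $\bP^a$, $a\in J$, for its randomness, with the following
properties.
\begin{enumerate}
\item Under $\bP^a$, a subsystem whose central processes are those of $R_a$ performs
an execution admissible for $h_a$.
\item Under each law the observations are independent across rounds. The relative
entropy of $\bQ$ with respect to $\bP^a$ in round $t$ is
$\KL(Q_t|_{R_a}\|P_t^a|_{R_a})$.
\end{enumerate}
The initial values of all processes can be chosen freely.
\end{lemma}
\begin{IEEEproof}
For each $a\in J\setminus\{0\}$, add an \emph{$a$-copy} of every agent in
$\LL_{h_a}\setminus R_a$. Central processes run the protocol with their neighbor sets
under $h_0$, and $a$-copies with their neighbor sets under $h_a$. Messages are routed
as follows.
\begin{itemize}
\item A central process $i$ hears an in-neighbor $j\in\LL_{h_0}$ from the central
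process $j$. If $i\in R_a$, it hears an in-neighbor $j\in\LL_{h_a}\setminus R_a$ from
the $a$-copy of $j$.
\item An $a$-copy hears an in-neighbor $j\in R_a$ from the central process $j$, and
an in-neighbor $j\in\LL_{h_a}\setminus R_a$ from the $a$-copy of $j$.
\end{itemize}
All other links are silent. No link is assigned twice. Indeed, an in-neighbor of the
overlap $R_a$ in $\LL_{h_a}\setminus R_a$ lies outside $\LL_{h_0}$, and the two sets of
a split are disjoint.

Fix regular conditional laws $\kappa_t^a$, under $P_t^a$, of the observations of
$\LL_{h_a}\setminus R_a$ given those of $R_a$. Under every law, the central
observations of round $t$ are drawn first. The observations of the $a$-copies are then
drawn from $\kappa_t^a$, independently for different $a$. Under $\bQ$, the central
observations have law $Q_t$. Under $\bP^a$, those of $R_a$ have law $P_t^a|_{R_a}$,
and the other central observations follow a fixed version of their conditional law
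under $Q_t$. Rounds are independent, and private coins are independent of the
observations and have the same law throughout. The chain rule gives the second claim.

Under $\bP^a$, consider the central processes of $R_a$ together with the $a$-copies
(there are no $0$-copies). They are wired to each other as in $\G_{h_a}$, and their
observations have law $P_t^a$. All other messages reach them over links that are
malicious under $h_a$. The adversary can produce these messages by simulating the
remaining processes, whose observations it draws from their conditional law given the
observations of the subsystem. This proves the first claim.
\end{IEEEproof}

For finite $T$ let $\bar x_i=x_i(T)$, and for $T=\infty$ let
$\bar x_i=\limsup_tx_i(t)$. Call an execution a \emph{$\rho$-failure at $T$} if the
legitimate $\bar x_i$ are not all equal, or if one of them is at distance at least
$\rho$ from the target. The target is the legitimate range when $\sigma$ is a split,
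and the nominal value when $\sigma$ is an ambiguity.

\begin{proposition}\label{prop:lower}
For each conflict $\sigma$ there is a $\rho>0$ with the following property. For every
protocol, every $\xi\in X_\sigma$ and every $T\le\infty$, the system of
Lemma~\ref{lem:glue} admits initial values and events $F_a$, $a\in J$, which cover the
sample space, such that $F_a$ implies a $\rho$-failure at $T$ of the subsystem for
$h_a$. Furthermore, if $I_\sigma(\infty)<\infty$, then every protocol has a
$\rho$-failure at $\infty$ with probability at least $e^{-3I_\sigma(\infty)}/8$ in
some execution admissible for some $h_a$.
\end{proposition}
\begin{IEEEproof}
Choose central processes $i_1\in R_1$ and $i_2\in R_2$.

For a split, give the value $-\eta$ to $R_1$ and the $1$-copies, $\eta$ to $R_2$ and
the $2$-copies, and $0$ to all other processes. The legitimate range is $\{-\eta\}$
for $h_1$ and $\{\eta\}$ for $h_2$. Take $\rho=\eta$ and
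\[
F_1=\{\bar x_{i_1}\ge0\},\qquad F_2=\{\bar x_{i_2}\le0\},\qquad
F_0=\{\bar x_{i_1}<0<\bar x_{i_2}\}.
\]

For an ambiguity, give $0$ to $R_1$, $\eta$ to the other central processes, and
$-\eta$ to the copies. Then $\nu_{h_0}\ge0\ge\nu_{h_1}$. If both were zero, we would
have $C_{h_1}\subseteq R_1=C_{h_0}$. The two hypotheses induce the same graph on
$R_1$, so $R_1$ would be strongly connected in $\G_{h_1}$. This would give
$C_{h_1}=C_{h_0}$, contrary to the definition of an ambiguity. Hence
$\rho=(\nu_{h_0}-\nu_{h_1})/2$ is positive. Take
$F_1=\{\bar x_{i_1}\ge\nu_{h_1}+\rho\}$, and let $F_0$ be its complement.

For the last claim, let $\xi$ attain $I_\sigma(\infty)$. Relative entropy is additive
over independent rounds, so
$\KL(\bQ\|\bP^a)=K_a^\infty(\xi)\le I_\sigma(\infty)$. Some $a$ has
$\bQ(F_a)\ge1/3$. For this $a$, data processing gives
\[
I_\sigma(\infty)\ge\bQ(F_a)\log\frac1{\bP^a(F_a)}-\log2
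\ge\frac13\log\frac1{\bP^a(F_a)}-\log2 .
\]
Rearranging proves the bound.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}[Characterization of Resilient Consensus]\label{thm:main}
For a trust model $\HH$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\HH$ is resilient.
\item[(ii)] Every split is resolvable.
\item[(iii)] For every $\delta\in(0,1)$ and finite $\HH_1\subseteq\HH$, some
deterministic protocol has both of the following properties. Under every $h\in\HH$,
almost surely, the legitimate values are equal and constant from some finite time on.
Under every $h\in\HH_1$, with probability at least $1-\delta$, they never leave the
legitimate range.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Clearly (iii) implies (i). Suppose that a split $\sigma$ is unresolvable. By
Proposition~\ref{prop:lower}, Definition~\ref{def:res} then fails for
$\HH_1=\{h_0,h_1,h_2\}$ and $\delta<\min\{\rho,e^{-3I_\sigma(\infty)}/8\}$. Hence (i)
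implies (ii).

Assume (ii). Take finite sets $\HH_1\subseteq\HH_2\subseteq\cdots$ with union $\HH$.
Choose $\lambda_b>0$ with $3|\Sigma_b|e^{-\lambda_b}\le\delta2^{-b}$. By
Lemma~\ref{lem:compact}, we can choose $t_b$ after the end of stage $b-1$ so that
$I_\sigma(t_b)>\lambda_b$ for all $\sigma\in\Sigma_b$. Run the range protocol with
this schedule.

The true hypothesis lies in $\HH_b$ for all large $b$. By \eqref{eq:bad} and the
Borel--Cantelli lemma, almost surely all stages from some point on are good. By
Proposition~\ref{prop:good}, the legitimate values become equal in the first of these
stages, and no later update changes them. If $h^*\in\HH_1$, then all stages are good
with probability at least $1-\delta$. On this event the values stay in the legitimate
range, again by Proposition~\ref{prop:good}.
\end{IEEEproof}

Suppose that the graph is known, at most $f$ agents are malicious, and all
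observations equal $1/2$. Every split then has zero information, so (ii) says that no
split exists. This is the 3-reach condition \cite{tv,stv}, whose undirected form is
the bound of \cite{dolev}. Corollary~\ref{cor:fade} below covers the opposite
extreme, the model of \cite{source}.

\subsection{Deviation from the Nominal Value}

The same tools show that there is no intermediate regime for the deviation. If it can
be made arbitrarily small with high probability, then it can be made zero almost
surely.

\begin{theorem}[Characterization of Nominal Consensus]\label{thm:nom}
For a trust model $\HH$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\HH$ is nominally resilient.
\item[(ii)] Every split and every ambiguity is resolvable.
\item[(iii)] There is a deterministic protocol such that under every $h\in\HH$,
almost surely, $x_i(t)=\nu_h$ for all $i\in\LL_h$ and all sufficiently large $t$.
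\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Clearly (iii) implies (i). Assume (i). The nominal value lies in the legitimate range,
so every split is resolvable by Theorem~\ref{thm:main}. An unresolvable ambiguity
would contradict (i) by Proposition~\ref{prop:lower}, with $\HH_1$ and $\delta$ chosen
as in the previous proof. Hence (ii) holds.

Assume (ii). Choose the schedule as in the previous proof, now with $\Sigma_b$
containing all conflicts among $\HH_b$, and run the nominal protocol. Almost surely
all late stages are good, and Proposition~\ref{prop:good} gives (iii).
\end{IEEEproof}

\subsection{Optimal Convergence Rate}

Let $p(T)$ be the infimum, over protocols, of the worst-case probability that the
legitimate values at time $T$ are not all equal to one point of the legitimate range.
The worst case is over hypotheses, initial values and admissible executions. Define
$p^{\nom}(T)$ in the same way, with the nominal value as the target. Put
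\[
E=\min_{\sigma\text{ split}}I_\sigma(1),\qquad
E^{\nom}=\min_{\sigma\text{ conflict}}I_\sigma(1),
\]
with the conventions $\min\emptyset=\infty$ and $-\log0=\infty$.

\begin{theorem}[Optimal Failure Exponents]\label{thm:rate}
For a finite time-invariant trust model,
\[
\lim_{T\to\infty}-\frac1T\log p(T)=E,\qquad
\lim_{T\to\infty}-\frac1T\log p^{\nom}(T)=E^{\nom}.
\]
Moreover, let $N$ be the number of conflicts, let $n=\max_h|\LL_h|$, and let
$0<\gamma<E^{\nom}$. Then a single protocol satisfies, under every $h$ and for all
$T\ge2n$,
\begin{equation}\label{eq:anytime}
\mathbb P\big(x_i(t)\ne\nu_h\text{ for some }i\in\LL_h,\ t\ge T\big)
\le\frac{3Ne^{-\gamma(T-2n)}}{1-e^{-\gamma n}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} There is nothing to prove for an exponent that is zero. Let
$0<\gamma<E$ and $D=\sum_h|\LL_h|$. For $T>D$, run one stage of the range protocol
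with $\HH_1=\HH$, $t_1=T-D$ and $\lambda_1=\gamma t_1$. This choice is allowed by
Lemma~\ref{lem:compact}. Proposition~\ref{prop:good} and \eqref{eq:bad} give
$p(T)\le3Ne^{-\gamma(T-D)}$.

Now let $0<\gamma<E^{\nom}$. The nominal update does not use the results of earlier
phases. All phases of a stage can therefore run concurrently, within $n$ rounds, and
the second part of Proposition~\ref{prop:good} still holds. Take $\HH_b=\HH$,
$t_b=bn$ and $\lambda_b=\gamma t_b$. Stage $b_0=\lfloor T/n\rfloor-1$ ends by time
$T$, and $t_{b_0}\ge T-2n$. Summing \eqref{eq:bad} over $b\ge b_0$ proves
\eqref{eq:anytime}, which also bounds $p^{\nom}(T)$.

\emph{Converse.} Let $\sigma$ be a conflict with $I=I_\sigma(1)<\infty$. Let $\xi$
repeat a one-round minimizer at all times, and take the events $F_a$ of
Proposition~\ref{prop:lower} at time $T$. They depend only on the first $T$ rounds.
Let $\Lambda_a$ be the log-likelihood ratio of $\bQ$ to $\bP^a$ over these rounds.
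Under $\bQ$, it is a sum of $T$ i.i.d.\ integrable terms of mean at most $I$. Fix
$\epsilon>0$. By the law of large numbers,
$\bQ(\Lambda_a>T(I+\epsilon))\le1/6$ for all $a\in J$ and all large $T$. Choosing $a$
with $\bQ(F_a)\ge1/3$, we obtain
\[
\bP^a(F_a)\ge e^{-T(I+\epsilon)}\,
\bQ\big(F_a\cap\{\Lambda_a\le T(I+\epsilon)\}\big)
\ge\tfrac16e^{-T(I+\epsilon)} .
\]
The required size of $T$ does not depend on the protocol. For a split, this bounds
$p(T)$ from below, and hence also $p^{\nom}(T)\ge p(T)$. For an ambiguity, it bounds
$p^{\nom}(T)$.
\end{IEEEproof}

\section{Explicit Thresholds}\label{sec:examples}

In this section every $\G_h$ is strongly connected, so $C_h=\LL_h$. Every
counterexample below is undirected, so the thresholds are the same for undirected
networks. A \emph{link} is a pair $e=(i,j)$ with $i$ legitimate and $j\in\NN_i$. It is
called legitimate or malicious according to the status of $j$. Write $\mu_e(t)$ for
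the mean of $\alpha_e(t)$ under $P_t$. Non-strict linear constraints on these means
define closed convex sets $\PP_h$.

\begin{lemma}\label{lem:means}
Let $\sigma$ be a conflict and $a\in\{1,2\}$.
\begin{enumerate}
\item We have $\LL_{h_a}\ne\LL_{h_0}$.
\item Let $(h,h')$ be $(h_0,h_a)$ or $(h_a,h_0)$. If $R_a\ne\LL_h$, then some link
observed by $R_a$ is legitimate under $h$ and malicious under $h'$.
\item If $\sigma$ is unresolvable, there are sequences in $\PP_{h_0}$ and $\PP_{h_a}$
whose means satisfy $\sum_t(\mu_e^0(t)-\mu_e^a(t))^2<\infty$ for every link $e$
observed by $R_a$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 2), strong connectivity gives an edge from some $j\in\LL_h\setminus R_a$ into
$R_a$. Since $R_a$ is an overlap, $j\notin\LL_{h'}$. Claim 1) holds for an ambiguity
by definition. For a split it follows from 2), because $R_a\ne\LL_{h_0}$. For 3), take
$\xi$ with all three sums in \eqref{eq:info} finite. By Pinsker's inequality, both
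$\mu_e^0$ and $\mu_e^a$ differ from the mean under $Q$ by a square-summable sequence.
\end{IEEEproof}

\subsection{Fading Trust}

A \emph{profile} is a function $g$ on $\{0,1,\dots\}$ with $0\le g(t)\le t/4$. Let
$\hat g$ be its least concave majorant. (This majorant plays a similar role in
Gaussian boundary-crossing estimates \cite{bh}.) Fix a countable set $\mathcal G$ of
profiles. The hypotheses range over all networks with at least two legitimate agents
and any number of malicious agents, all $g\in\mathcal G$, and all times $t_0$. We
consider two models, in which the inequalities are required for all $t\ge t_0$.
\begin{itemize}
\item \emph{Known threshold.} The sum $\sum_{r<t}(\mu_e(r)-1/2)$ is at least $g(t)$ on
legitimate links and at most $0$ on malicious links.
\item \emph{Unknown baseline.} At each time $r$, the legitimate links of agent $i$
share an unknown mean $m_i(r)$. Each malicious link $e$ of agent $i$ satisfies
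$\sum_{r<t}(m_i(r)-\mu_e(r))\ge g(t)$.
\end{itemize}
With $\mathcal G=\{t\mapsto t/m:\ m=4,5,\dots\}$, the first model contains that of
\cite{source}. The second is a conditional-mean version of the model of \cite{akgun},
with a baseline that may drift.

\begin{corollary}\label{cor:fade}
Each of the two models is resilient if and only if
\begin{equation}\label{eq:series}
\sum_{t\ge1}\Big(\frac{\hat g(t)}t\Big)^2=\infty
\qquad\text{for every }g\in\mathcal G .
\end{equation}
In that case, one protocol reaches the nominal value in finite time almost surely.
\end{corollary}
\begin{IEEEproof}
Assume \eqref{eq:series} and suppose that some conflict is unresolvable. By
Lemma~\ref{lem:means}, there are hypotheses $h,h'$, with means $\mu,\mu'$, and a link
$(i,j)$ that is legitimate under $h$ and malicious under $h'$. Moreover, $\mu-\mu'$ is
square-summable on every link of $i$.

In the first model, put $\theta=\mu_{ij}-\mu'_{ij}$. In the second, choose an
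in-neighbor $k$ of $i$ that is legitimate under $h'$, and put
\[
\theta=(\mu'_{ik}-\mu'_{ij})-(\mu_{ik}-\mu_{ij}).
\]
The partial sums of the last bracket are eventually nonpositive, since $j$ is
legitimate under $h$. In both models, $\theta$ is square-summable and its partial sums
eventually dominate some $g\in\mathcal G$. After increasing $\theta(0)$, they dominate
$g$ at all times.

Let $G(t)$ be the sum of the $t$ largest values of $|\theta|$. Then $G$ is concave and
$G\ge g$, so $G\ge\hat g$. Hardy's inequality \cite[Theorem 326]{hlp} states that the
running averages of a nonnegative sequence have at most twice its $\ell^2$ norm. Hence
$\sum_t(\hat g(t)/t)^2\le4\sum_t\theta(t)^2<\infty$, contradicting \eqref{eq:series}.
All conflicts are therefore resolvable, and Theorem~\ref{thm:nom} applies.

Conversely, suppose that the series converges for some $g\in\mathcal G$. Put
$\epsilon_t=\hat g(t+1)-\hat g(t)$. Since $\hat g$ is concave and
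$0\le\hat g(t)\le t/4$, we have $0\le\epsilon_t\le\hat g(t+1)/(t+1)\le1/4$. Thus
$\sum_t\epsilon_t^2<\infty$. On the undirected path with vertices $1,2,3,4$, take
\[
\LL_{h_0}=\{1,2,3,4\},\qquad \LL_{h_1}=R_1=\{1,2\},\qquad \LL_{h_2}=R_2=\{3,4\}.
\]
Under each hypothesis use independent Bernoulli observations, with mean
$1/2+\epsilon_t$ on legitimate links and $1/2$ on malicious links. These laws are
allowed in both models. With $Q=P^0$ we get $K_0^\infty=0$ and
\[
K_1^\infty=K_2^\infty
=\sum_t\KL\big(\mathrm{Ber}(\tfrac12+\epsilon_t)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)
\le4\sum_t\epsilon_t^2<\infty .
\]
This split is unresolvable, so the model is not resilient by Theorem~\ref{thm:main}.
\end{IEEEproof}

If $g(t)=\sqrt t/(\log t)^\beta$ for large $t$, then $\hat g=g+O(1)$, and the series
diverges exactly when $\beta\le1/2$. An accumulated advantage of $\sqrt{t/\log t}$ is
therefore enough, although it is smaller than the $\sqrt t$ fluctuations of the trust
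sums used in \cite{source,aydin,akgun}. For the Bernoulli observations above with this
profile, the central limit theorem shows that the sign test of \cite{source} errs with
probability tending to $1/2$.

\subsection{Uncalibrated Trust}

Fix integers $1\le n_-\le n_+$. The hypotheses range over all integers $m\ge1$ and all
networks with $n_-\le|\LL_h|\le n_+$ and any number of malicious agents. The only
constraint on trust is
\[
\mu_e(t)\ge\mu_{e'}(t)+1/m
\qquad\text{for all $t$, all legitimate links $e$ and all malicious links $e'$}.
\]
No threshold is known, and legitimate links may have different, time-varying means. An
agent that sees one strong and one weak link cannot tell from its own observations
whether the weak link is malicious.

\begin{corollary}\label{cor:uncal}
This model is resilient if and only if $n_+<2n_-$. It is nominally resilient if and
only if $n_+=n_-$.
\end{corollary}
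\begin{IEEEproof}
Consider an unresolvable conflict and $a\in\{1,2\}$. Suppose that $R_a$ equals neither
$\LL_{h_0}$ nor $\LL_{h_a}$. By Lemma~\ref{lem:means}, $R_a$ then observes a link $e$
that is legitimate only under $h_0$, and a link $e'$ that is legitimate only under
$h_a$. The difference $\mu_e-\mu_{e'}$ stays above a positive constant under $h_0$ and
below a negative constant under $h_a$. This contradicts part 3) of the lemma.

Hence $R_a$ equals one of the two legitimate sets and is a proper subset of the other.
It follows that $n_-\le|R_a|<n_+$. An unresolvable conflict thus requires $n_+>n_-$.
An unresolvable split requires $n_+\ge|R_1|+|R_2|\ge2n_-$.

Conversely, let $h_0$ be an undirected path of legitimate agents with one marked edge.
Let all observations equal $1$, except that those across the marked edge equal $0$. If
$n_+\ge2n_-$, use $2n_-$ agents and mark the middle edge. Let $h_1$ and $h_2$ have the
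two halves as their legitimate sets. The same observations are allowed under these
hypotheses, so the halves form a split with zero information. If $n_+>n_-$, use $n_-+1$
agents and mark the last edge. The first $n_-$ agents then give an ambiguity with zero
information. Theorems~\ref{thm:main} and~\ref{thm:nom} complete the proof.
\end{IEEEproof}

Knowing the number of legitimate agents to within a factor less than two can therefore
replace knowledge of a trust threshold.

\subsection{Trust Sensors at Only Some Agents}

Consider a known complete graph on $n$ agents. At most $f\ge1$ of them are malicious,
and at least one is legitimate. A known set of $s$ agents, which may include malicious
ones, has trust sensors. A legitimate agent with a sensor sees means at least $1/2+d$
on legitimate links and at most $1/2$ on malicious links, for a fixed $d\in(0,1/2]$.
Agents without a sensor always observe $1/2$.

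\begin{corollary}\label{cor:sensors}
This model is resilient if and only if $s\ge n-1$ or $n+\max\{s,f\}>4f$.
\end{corollary}
\begin{IEEEproof}
In a complete graph, the only possible overlap of $h_0$ and $h_a$ is
$R_a=\LL_{h_0}\cap\LL_{h_a}$. Consider a split. If $R_1$ contains an agent with a
sensor, then its links from $R_2$ are legitimate under $h_0$ and malicious under $h_1$.
The split is then resolvable by Lemma~\ref{lem:means}, and the same holds with the
indices exchanged. If neither set contains a sensor, then $Q=P^0$ shows that the split
has zero information.

An unresolvable split therefore exists exactly when the agents can be partitioned into
sets $M,Z,R_1,R_2$ such that $R_1$ and $R_2$ are nonempty and contain no sensor, and
\[
|M|\le f,\qquad|Z|+|R_1|\le f,\qquad|Z|+|R_2|\le f .
\]
Indeed, given such a split, let $M$ be the malicious set of $h_0$ and let
$Z=\LL_{h_0}\setminus(R_1\cup R_2)$. Given such a partition, use the malicious sets
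$M$, $Z\cup R_2$ and $Z\cup R_1$ for $h_0$, $h_1$ and $h_2$.

Such a partition satisfies $s\le|M|+|Z|\le n-2$ and $n\le3f$, as well as
\[
n+s\le2|M|+2|Z|+|R_1|+|R_2|\le4f .
\]
Conversely, assume $s\le n-2$, $n\le3f$ and $n+s\le4f$. Put $q=\max\{s,n-2f\}$, so that
$q\le n-2$. Choose $q$ agents that include all the sensors. Place $\min\{q,f\}$ of them
in $M$ and the others in $Z$. If $q\le f$, then $Z$ is empty and $n-q\le2f$. If $q>f$,
then $q=s$ and $n-q\le4f-2s=2(f-|Z|)$. In both cases the remaining $n-q\ge2$ agents can
be divided into two nonempty sets of size at most $f-|Z|$. The claim follows from
Theorem~\ref{thm:main}.
\end{IEEEproof}

As long as at least two agents lack a sensor, the first $f$ sensors leave the classical
bound $n>3f$ unchanged. Each further sensor lowers the required number of agents by
one.

\section{Discussion}\label{sec:discussion}

The results describe what any protocol can achieve. They do not say that the linear
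iteration of \cite{source} succeeds under the weaker conditions. Our protocols need
labels, a common round counter and knowledge of the trust model. They relay observation
histories, and the number of hypotheses may be exponential in the network size. The
tests come from a minimax theorem, and we make no claim about the cost of computing
them. Finding light protocols for the models of Section~\ref{sec:examples} is a natural
next step.

The converses use the adversary's ability to see the observations and to send different
messages to different agents. Private correlated observations \cite{npsw}, signatures,
or a broadcast constraint on malicious agents may allow more. In the other direction,
the tests rely on convexity and closedness, and the schedule relies on countability. We
do not treat time-varying topologies or vector-valued states.

\section{Conclusion}\label{sec:conclusion}

For countable convex trust models on fixed synchronous networks, resilient consensus is
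possible exactly when every split has infinite information. The nominal value is
attainable exactly when every ambiguity has infinite information as well. For finite
time-invariant models, the same quantities give the optimal failure exponents. The
classical connectivity bound and the feasibility result of \cite{source} are the two
extreme cases of this criterion. Between them are systems that reach consensus with
fading, uncalibrated or partly missing trust observations.

\end{document}
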